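# Pure Differential Privacy for Federated Learning Over Wireless: How Little Jamming Is Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning obtains $(\varepsilon,\delta)$-differential privacy (DP) from Gaussian channel noise, which a cooperative jammer can supplement. The power of a Gaussian jammer, however, diverges as $\delta\to0$. We determine how much jamming is needed for pure DP, i.e., $\delta=0$, when the jamming signal is arbitrary. For $M$ rounds, dimension $d$ and sensitivity $\Delta$, the answer changes sharply when the channel noise level $\sigma$ crosses $\sigma_0=M\Delta\sqrt d/\varepsilon$. Below this threshold, the least jamming power is $\sigma_0^2-\sigma^2$ to first order in high dimension. Above it, a jammer is still necessary, but its expected total energy can be exponentially small in $Md$. We find the exponent and, for fixed $M$, the exact leading constant. We also show that fading can replace channel knowledge. With $L$ jammers over unknown Rayleigh channels, constant-power Gaussian signals give pure DP when $\sigma/\sigma_0$ exceeds approximately $1-\sqrt{2L/d}$. Below this level, up to $O(d^{-1/2})$, no signals of any power do.

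## I. Introduction

In federated learning (FL), clients train a common model by repeatedly sending updates to a parameter server (PS). In over-the-air FL (OTA-FL), they transmit together, and the PS observes the sum of their updates in Gaussian noise. This noise protects individual records, but only with a positive $\delta$, because the likelihood ratio of two shifted Gaussians is unbounded. We ask what a helper must transmit to remove $\delta$ altogether.

### A. Related Work

Mao, Yin, Yener and Liu [1] equip OTA-FL with a cooperative jammer (CJ) that sends Gaussian noise when the channel is too quiet for a target $(\varepsilon,\delta)$. Its power grows like $\log(1/\delta)$. In [2], the clients add noise themselves. References [3], [4] obtain privacy from receiver noise through power control, and [5], [6] treat multi-antenna servers. In [7], some devices are scheduled as jammers. All these guarantees have $\delta>0$. In the single-antenna settings of [3], [5], artificial Gaussian noise is even dispensable, since the clients can lower their power instead.

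Cooperative jamming originates in wiretap channels [8]. Structured signals [9] and jammers without the eavesdropper's channel state [10] have been studied there for secrecy rates.

When the entire noise can be designed, the $K$-norm mechanism [11] gives pure DP, and geometric lower bounds show that the noise must grow with the dimension. For fixed small $\delta>0$, Gaussian noise is asymptotically optimal in high dimension [12]. Two constructions are close to our question. The Huber mechanism [13] attaches exponential tails to a Gaussian density. That density is not analytic, so no independent signal added to Gaussian noise produces it. Reference [14] converts approximate DP into pure DP by randomized post-processing, which comes too late when the PS sees the channel output.

We borrow three ideas from statistics. Laplace densities are Gaussian variance mixtures [15], [16]. A prior with an atom at zero and exponential tails has bounded shrinkage, which means that its Gaussian convolution has a Lipschitz logarithm [17]. Finally, rare and distant atoms appear in nearly least favorable priors for a scalar normal mean [18]. To our knowledge, the least energy that makes a Gaussian channel purely private has not been determined, even for one scalar transmission.

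### B. Contributions

We first show that a CJ which draws its power once at random provides pure DP, and that it can deduct the full channel noise variance from the power otherwise needed. A converse for all jamming signals matches this to first order. Above the threshold $\sigma_0$, we show that the CJ can almost always remain silent, and we determine its minimum energy up to a factor $1+o(1)$. By comparison, a CJ that transmits Euclidean $K$-norm noise spends energy linear in $Md$. We then locate the feasibility threshold for $L$ jammers without channel state information (CSI), and show that one such jammer already attains the optimal energy exponent. None of the designs changes the clients or the learning algorithm.

### C. Organization

Section II gives the model. Section III presents the jammers and their optimality. Section IV treats convergence, Section V evaluates the bounds, and Section VI concludes. The main proofs are in Appendices A–D.

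## II. System Model

### A. Federated Learning Model

Training takes $M$ communication rounds. In round $t$, the weighted sum of the clients' updates is $x_t\in\mathbb R^d$. It depends on the dataset $\mathcal D$ and, through the broadcast model, on the signals received earlier. We condition on all other randomness of the clients and the PS, which is independent of the data and the noise.

**Assumption 1 (Bounded Sensitivity).** For neighboring datasets and identical past received signals, $\|x_t(\mathcal D)-x_t(\mathcal D')\|\le\Delta$.

The privacy analysis of [1] rests on this property, with $\Delta=1/|\mathcal D|$. As in [1], the jammer must work with every learning rule that satisfies it.

### B. Communication Model

After receiver scaling, the single-antenna PS observes
$$y_t=x_t+J_t+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_d)\ \text{i.i.d.}$$
The received jamming signal $J=(J_1,\dots,J_M)$ is independent of the data and of $z$, and may have any distribution. The CJ keeps its randomness secret. Until Section III-C, it inverts its channel as in [1]. Its received *energy* is $\mathcal E=\mathbb E\|J\|^2$, and its *power* is $\mathcal E/n$, where $n=Md$. We write
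$$\sigma_0=\frac{M\Delta\sqrt d}{\varepsilon},\qquad \kappa=\frac{\sigma}{\sigma_0},\qquad r=\kappa\sqrt d,\qquad k=\kappa\sqrt n .$$

### C. Differential Privacy

The system is $\varepsilon$-DP if $\Pr[y\in\mathcal S\mid\mathcal D]\le e^\varepsilon\Pr[y\in\mathcal S\mid\mathcal D']$ for all events $\mathcal S$ and all neighboring datasets, where $y=(y_1,\dots,y_M)$. Let $p$ be the density of $J+z$, which is smooth and positive.

**Definition 1.** A jammer is *admissible* if
$$p(y)\le e^\varepsilon p(y')\quad\text{whenever }\max_t\|y_t-y_t'\|\le\Delta. \tag{1}$$
The infimum of $\mathcal E$ over admissible jammers is $\mathcal E^*$.

Admissibility is equivalent to $\varepsilon$-DP under every rule satisfying Assumption 1. It is sufficient because $x_t$ depends only on earlier signals, so the transcript has density $p(y-x(\mathcal D;y))$. It is necessary because a rule with fixed broadcasts can realize any fixed shift in (1). Such a rule gives the CJ no feedback, so our lower bounds also cover jammers that listen to the downlink.

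No Gaussian jammer satisfies (1), and neither does a silent one, however much the clients lower their power.

## III. Jamming for Pure Privacy

### A. Jammer Design

Our basic design uses the white Gaussian waveform of [1] and randomizes its power.

> **Algorithm 1: Random-Power Cooperative Jamming**
>
> **Input:** activation probability $\omega$ and a parameter $\beta>0$.
>
> 1. With probability $1-\omega$, the CJ stays silent for the whole training run.
> 2. Otherwise, it draws one number $S_\beta$ with density proportional to $s^{(n-1)/2}e^{-\beta^2s/2}$ on $s>1$.
> 3. It then delivers a fresh $J_t\sim\mathcal N(0,(S_\beta-1)\sigma^2I_d)$ in every round.

Call a positive function $q$ *$\beta$-log-Lipschitz* if $\log q$ is $\beta$-Lipschitz. The design rests on the following criterion.

**Lemma 1.** Let $S>0$ have density $w$, and let $\xi\sim\mathcal N(0,I_j)$ be independent of $S$. If $w(s)s^{-(j-1)/2}e^{\beta^2s/2}$ is nondecreasing on $(0,\infty)$, then the density of $\sqrt S\,\xi$ is $\beta$-log-Lipschitz.

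*Proof.* See Appendix A. ∎

### B. Privacy Analysis

**Theorem 1.** For all parameter values,
$$\Big(1-\frac{2+\varepsilon/M}{d}\Big)\sigma_0^2-\sigma^2\ \le\ \frac{\mathcal E^*}{n}\ \le\ \Big[\Big(1+\frac3n\Big)\sigma_0^2-\sigma^2\Big]_++\sigma\sigma_0\sqrt{\frac2n}.$$
Algorithm 1 with $\omega=1$ and $\beta=k$ is admissible and meets the upper bound.

*Proof.* See Appendix A. ∎

In high dimension, pure DP thus requires total noise variance $\sigma_0^2$. The channel noise counts in full toward this amount, although alone it gives no finite $\varepsilon$. We next consider $\sigma>\sigma_0$. Let
$$I(\kappa)=\frac{\kappa^2-1}{2}-\log\kappa,\qquad \rho=\kappa^{-2}.$$

**Theorem 2.** Let $\kappa>1$. There is $c=c(\varepsilon,\kappa)>0$ such that, for all $M$ and $d$,
$$c^M e^{-MdI(\kappa)}\ \le\ \frac{\mathcal E^*}{\sigma^2}\ \le\ \frac{5\,e^{-MdI(\kappa)}}{(1-\rho)^2}.$$
Algorithm 1 is admissible and meets the upper bound with
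$$\beta=\frac nk,\qquad \frac{\omega}{1-\omega}=\frac{2\sqrt2\,e^{-nI(\kappa)}}{e\,(k-\beta)^2}.$$

*Proof.* See Appendix B. ∎

The exponent per transmitted coordinate is therefore $I(\kappa)+O(1/d)$, uniformly in $M$. Also, $\mathcal E^*>0$ for all parameters, since $\mathcal E^*$ is nondecreasing in $\Delta$. The CJ helps by being able to transmit. The outputs that would violate (1) are unusually large, and a rare burst gives them a second explanation.

We now identify the leading constant. Let $\chi_d(R)=R^{d-1}e^{-R^2/2}/(2^{d/2-1}\Gamma(d/2))$ be the density of the norm of a standard Gaussian vector.

**Theorem 3.** Fix $M$ and $\varepsilon$. As $r-\sqrt d\to\infty$, uniformly in $d\ge1$,
$$\frac{\mathcal E^*}{\sigma^2}=(1+o(1))\,\frac{\varepsilon}{2e\sinh\big(\varepsilon(1-\rho)/2\big)}\Big[\sqrt{\pi(2-\rho)}\;\chi_d(r)\Big]^M .$$

*Proof.* See Appendix C. ∎

The jammer that attains Theorem 3 spends almost all its energy on one kind of burst. In every round of that burst, $J_t$ has a uniformly random direction and power close to $(\kappa^2-1)\sigma^2$.

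The theorem also gives the order of $\mathcal E^*$ at the threshold. If $r=\sqrt d+O(1)$ and $d\to\infty$ with $M,\varepsilon$ fixed, then $\mathcal E^*=\Theta(\sigma^2\sqrt d)$. The upper bound follows from Theorem 1. The lower bound follows from monotonicity and Theorem 3 at $r=\sqrt d+C$, for a large constant $C$.

### C. Jammers Without CSI

So far, energy has been measured at the receiver. Suppose a single CJ has a Rayleigh gain $h$ known to the PS. Privacy must then hold conditionally on $h$, so the first round alone requires a received energy bounded away from zero. Since $\mathbb E|h|^{-2}=\infty$, the mean transmit energy is infinite. This obstacle disappears when the jammers' channels are never sounded.

Let $d$ be even, and pack the coordinates into $d/2$ complex symbols. With $L$ *blind* jammers,
$$J_t=\sum_{l=1}^L h_{l,t}X_{l,t},\qquad h_{l,t}\sim\mathcal{CN}(0,1)\ \text{i.i.d.}$$
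The signals $X_{l,t}$ have any joint law independent of the gains. The PS learns about the gains only through $y$. In our normalization, the mean transmit energy now equals $\mathcal E$.

**Theorem 4.**

(a) Let every blind jammer send independent white Gaussian noise of variance $Q\sigma^2$ per real coordinate. This is admissible if
$$r^2\ \ge\ \big(\sqrt{d-1}-\sqrt{2L-2}\big)_+^2+\frac2Q .$$

(b) If $\Delta\le\sigma$ and $r<\sqrt{d-1}-\sqrt{2L}-\frac12$, then no blind jamming signals are admissible, whatever their power.

(c) If $\kappa>1$, there is an admissible single blind jammer with $\mathcal E\le\sigma^2(Cd)^Me^{-MdI(\kappa)}$, where $C$ depends only on $\kappa$.

*Proof.* See Appendix D. ∎

As $Q\to\infty$, the thresholds for $r$ in (a) and (b) differ by less than 2. For $L=1$ and $\kappa>1$, part (a) says that the Gaussian jammer of [1] reaches $\delta=0$ if it stops inverting its channel and uses $Q=2/(r^2-d+1)$. The fading supplies the random power. Part (c) matches the exponent of Theorem 2 as $d\to\infty$.

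## IV. Convergence Analysis

Our jammers are dependent across rounds, but the standard descent argument still applies. Consider $w_{t+1}=w_t+\eta_ty_t$ with $x_t=-\nabla f(w_t)$. When no client is power-limited, this describes FedAvg with one local step. It also describes FedProx and Upcycled-FL with exact solutions of strongly convex local problems, with $f$ a multiple of the average of the clients' Moreau envelopes.

**Proposition 1.** Let $\nabla f$ be $H$-Lipschitz, and let the step sizes be deterministic with $0<\eta_t\le\eta\le1/H$. For each jammer constructed in this paper,
$$\sum_{t=1}^M\eta_t\,\mathbb E\|\nabla f(w_t)\|^2\le2\big(f(w_1)-\inf f\big)+H\eta^2(n\sigma^2+\mathcal E).$$

*Proof.* The joint law of the vectors $N_t=J_t+z_t$ is unchanged when one of them is negated. Hence $\mathbb E[N_t\mid N_1,\dots,N_{t-1}]=0$. Smoothness gives
$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\tfrac{\eta_t}2\mathbb E\|\nabla f(w_t)\|^2+\tfrac{H\eta_t^2}2\mathbb E\|N_t\|^2 .$$
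Summing over $t$ completes the proof. ∎

Above the threshold, the jammer's term is exponentially small. Under Theorem 2, the entire run in fact coincides with the unjammed run with probability $1-\omega$, for any learning rule.

## V. Numerical Results

We evaluate the finite bounds at $\varepsilon=1$. No training experiments are reported.

First take one scalar aggregate, $M=d=1$, with $\sigma=4\Delta$. The design of [1, Theorem 2] uses jamming power $1.94\sigma^2$ to reach $\delta=10^{-10}$. Theorem 2 reaches $\delta=0$ with power below $0.013\sigma^2$, and the CJ transmits with probability below $2\times10^{-4}$.

Next take $M=80$ and $d=10^4$. Every entry below has $\delta=0$.

| $\kappa$ | Jammer | $\mathcal E/\sigma^2$ |
|---|---|---|
| 0.99 | Any admissible jammer | $>1.6\times10^4$ |
| 1.01 | Euclidean $K$-norm noise, ignoring channel noise | $7.8\times10^5$ |
| 1.01 | One blind constant-power jammer | $7.9\times10^3$ |
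| 1.01 | Algorithm 1, as in Theorem 2 | $<10^{-30}$ |

Small jamming energy does not make pure DP cheap in accuracy. In this example, $\sigma_0^2$ is about $3\times10^4$ times the total variance that [1] needs for $\delta=10^{-5}$. Theorem 1 shows that no jammer avoids this cost under Assumption 1 alone. The most direct applications are therefore small models and low-dimensional statistics.

## VI. Conclusion

We determined the jamming needed for pure DP in OTA-FL. Below a sharp noise threshold, the CJ supplies only the missing variance. Above it, exponentially rare bursts suffice, and we found their asymptotically minimal energy. Unknown fading makes ordinary Gaussian jamming purely private, down to a threshold set by the number of jammers. The results assume exactly Gaussian receiver noise, one receive antenna and no peak limit on the CJ. Open directions include multi-antenna servers, the leading constant when $r=\sqrt d+O(1)$, and the exact exponent for fixed $d$ as $M\to\infty$.

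## Appendix

We rescale so that $\sigma=1$. Then $M\Delta r=\varepsilon$. Let $\phi$ be the standard Gaussian density on $\mathbb R^n$. Let $J^\beta$ be the signal of Algorithm 1 when active, $q_\beta$ the density of $J^\beta+z$, and $P_\beta=\mathbb ES_\beta-1$ the power of $J^\beta$. Points in (1) are at distance at most $D=\sqrt M\Delta=\varepsilon/k$, so every $k$-log-Lipschitz density satisfies (1).

### A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* The mixture representation of the Laplace density [15] reads
$$\int_0^\infty(2\pi s)^{-1/2}e^{-R^2/(2s)-\beta^2s/2}\,ds=\beta^{-1}e^{-\beta|R|}.$$
Convolve in $R$ with $\mathcal N(0,u)$. With $\xi_0\sim\mathcal N(0,1)$, this gives
$$\int_u^\infty(2\pi s)^{-1/2}e^{-R^2/(2s)-\beta^2s/2}\,ds=\beta^{-1}e^{-\beta^2u/2}\,\mathbb Ee^{-\beta|R+\sqrt u\,\xi_0|}. \tag{2}$$
The right side is $\beta$-log-Lipschitz in $R$. The nondecreasing function in the lemma equals $\mu([0,s])$ almost everywhere, for a positive measure $\mu$. The density of $\sqrt S\xi$ at $y$ is then a constant times the $\mu(du)$-integral of (2) at $R=\|y\|$. Positive mixtures preserve the log-Lipschitz property. ∎

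*Achievability.* By Lemma 1, $q_\beta$ is $\beta$-log-Lipschitz, so $\beta=k$ is admissible. The derivative of $(s-1)s^{(n+1)/2}e^{-\beta^2s/2}$ integrates to zero over $(1,\infty)$. Therefore
$$\beta^2\,\mathbb E(S_\beta-1)^2=(n+3-\beta^2)P_\beta+2.$$
The left side is at least $\beta^2P_\beta^2$, and hence
$$P_\beta\le\Big[\frac{n+3}{\beta^2}-1\Big]_++\frac{\sqrt2}\beta,\qquad\text{and}\quad P_\beta\le\frac2{\beta^2-n-3}\ \text{ if }\beta^2>n+3. \tag{3}$$
Setting $\beta=k$ proves the upper bound.

*Converse.* Assume $d>2+\varepsilon/M$ and $\mathcal E<\infty$, since otherwise there is nothing to prove. Off a null set, the map $T(y)_t=(1+\Delta/\|y_t\|)y_t$ is injective, with Jacobian $\prod_t(1+\Delta/\|y_t\|)^{d-1}$. By (1) and a change of variables, with $N=J+z$,
$$1\ge e^{-\varepsilon}\,\mathbb E\prod_t\big(1+\Delta/\|N_t\|\big)^{d-1}.$$
The average of $\mathbb E\|N_t\|$ over $t$ is at most $a=\sqrt{d(1+\mathcal E/n)}$. The function $\log(1+\Delta/x)$ is convex and decreasing. Jensen's inequality thus gives
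$$\varepsilon\ge M(d-1)\log(1+\Delta/a)\ge\frac{M(d-1)\Delta}{a+\Delta/2}.$$
So $a\ge(d-1-\varepsilon/(2M))/r$, and $1+\mathcal E/n\ge(d-2-\varepsilon/M)/r^2$. ∎

### B. Proof of Theorem 2

Here and in Appendix C, $\beta=n/k$, $\ell=k-\beta$ and $I=I(\kappa)$. Put $\theta(x)=x^xe^{-x}/\Gamma(x)$. By Binet's formula, $\theta(x)/\sqrt x$ increases to $(2\pi)^{-1/2}$. Substitution gives, for every $j\ge1$,
$$\chi_j(\kappa\sqrt j)=\frac{2\theta(j/2)}{\kappa\sqrt j}\,e^{-jI}\asymp\kappa^{-1}e^{-jI}, \tag{4}$$
with absolute implied constants.

**Lemma 2.** If $R=\|y\|\ge\beta$, then $\phi(y)\le2\sqrt2\,e^{-nI}e^{-\ell(R-k)}q_\beta(y)$.

*Proof.* If $S_\beta$ were not restricted to $s>1$, then (2) with $u=0$ would give the density $\tilde q(y)=Ce^{-\beta R}$. The restriction corresponds to $u=1$, followed by division by a probability. Hence, with $\Phi$ the standard normal distribution function,
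$$q_\beta(y)\ge Ce^{-\beta^2/2}\,\mathbb Ee^{-\beta|R+\xi_0|}\ge Ce^{-\beta R}\Phi(R-\beta)\ge\tilde q(y)/2 .$$
The function $\log(\phi/\tilde q)$ is concave in $R$, with slope $-\ell$ at $R=k$. Under $\tilde q$, the norm is Gamma distributed with shape $n$ and rate $\beta$, so its density at $k$ is $\theta(n)/k$. By (4), the value of $\phi/\tilde q$ at $R=k$ is $2e^{-nI}\theta(n/2)/\theta(n)\le\sqrt2e^{-nI}$. The tangent line at $k$ gives the claim. ∎

*Achievability.* For $p=(1-\omega)\phi+\omega q_\beta$, we have $\|\nabla p\|\le(1-\omega)R\phi+\omega\beta q_\beta$. This is at most $kp$ provided that
$$(1-\omega)(R-k)\phi\le\omega\ell q_\beta .$$
The condition is trivial for $R\le k$. For $R>k$, it follows from Lemma 2, the bound $ue^{-\ell u}\le1/(e\ell)$, and the choice of $\omega$. By (3), $P_\beta\le4\kappa^2-1+\sqrt2\kappa\le4.5\kappa^2$. Since $\ell^2=n\kappa^2(1-\rho)^2$, the energy $\omega nP_\beta$ is at most $5e^{-nI}/(1-\rho)^2$.

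For the converse, we study a jamming vector of norm $b$ in one round. Let $f_b$ be the density of $\|be_1+z_1\|$, where $e_1$ is a unit vector. Let $\Omega(x)=\mathbb Ee^{x\langle U,e_1\rangle}$, with $U$ uniform on the unit sphere of $\mathbb R^d$. Define
$$\Lambda_b(R)=\frac{f_b(R)}{\chi_d(R)}=e^{-b^2/2}\Omega(bR),\qquad g_b=(\log\Lambda_b)',\qquad m=\sqrt{b^2+d}.$$
Inequality (5) below is a form of Amos's bounds on Bessel ratios [19].

**Lemma 3.**

(i) The function $g_b$ is nonnegative and nondecreasing, and $g_b(R)/R$ is nonincreasing and at most $b^2/d$. Moreover,
$$g_b^2+(d-1)g_b/R\le b^2\le g_b^2+dg_b/R. \tag{5}$$

(ii) If $b^2\le R^2-d$, then $\Lambda_b(R)\ge1$.

(iii) We have $(\log f_b)'(R)\ge-2(R-m)_+-1/R$, $f_b(m)\le e^2$, and
$$f_b(R)\le f_b(m)\exp\big(-(R-m)^2/2+|R-m|/R\big).$$

(iv) If $m\to\infty$ and $R-m\to0$, then $f_b(R)\sqrt{\pi(2-d/m^2)}\to1$, uniformly in $d$.

*Proof.* (i) The function $\log\Omega$ is even and convex. Also $\Omega(x)=\sum_jc_jx^{2j}$, with $c_{j+1}=c_j/((2j+2)(d+2j))$. So $\Omega'(x)/(x\Omega(x))$ is the average of $1/(d+2j)$ with weights $c_jx^{2j}$. This average decreases in $x$ from $1/d$. The monotonicity claims follow, and they give $0\le g_b'\le g_b/R$. The equation $\Omega''+(d-1)\Omega'/x=\Omega$ gives $g_b'+g_b^2+(d-1)g_b/R=b^2$, which proves (5).

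(ii) We have $\Lambda_0=1$ and
$$b\,\partial_b\log\Lambda_b(R)=Rg_b(R)-b^2. \tag{6}$$
If $b^2+d\le R^2$, then $g_b<b^2/R$ would contradict the second inequality in (5). So $\Lambda_b(R)$ is nondecreasing in $b$ on this range.

(iii) Let $G\ge0$ solve $G^2+dG/R=b^2$. By (5), $0\le(g_b-G)(g_b+G+d/R)\le g_b/R$, and so
$$G\le g_b\le G+1/R. \tag{7}$$
Since $(\log f_b)'=g_b+(d-1)/R-R$, we obtain
$$F-\frac1R\le(\log f_b)'\le F,\qquad F(R)=\sqrt{b^2+\frac{d^2}{4R^2}}+\frac d{2R}-R .$$
Here $F(m)=0$ and $1\le-F'\le1+d/R^2$, and the last quantity is at most 2 for $R\ge m$. This proves the first claim and, by integration, the third. The first claim gives $f_b\ge e^{-2}f_b(m)$ on $[m,m+1]$, which proves the second.

(iv) For bounded $u$, differentiation gives $-F'(m+u)=2/(2-d/m^2)+o(1)$, uniformly over $d/m^2\in(0,1]$. Thus
$$f_b(m+u)/f_b(m)=\exp\big(-u^2/(2-d/m^2)+o(1)\big).$$
If $X$ has density $f_b$, then $\mathbb E(X-m)^2\le\operatorname{Var}(X^2)/m^2=(4b^2+2d)/m^2\le4$. So $X-m$ is tight, and normalizing the last display proves (iv). ∎

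*A necessary condition.* For an admissible jammer, let $b_t=\|J_t\|$ and $Z(R)=\mathbb E\prod_t\Lambda_{b_t}(R)$. Average (1) over $y_t=RU_t$ and $y_t'=(R+\Delta)U_t$, with independent uniform unit vectors $U_t$. The average of $p(y)$ is $(2\pi)^{-n/2}e^{-MR^2/2}Z(R)$. Hence, for every $R\ge0$,
$$Z(R+\Delta)\ge e^{x}Z(R),\qquad x=M\Delta(R+\Delta/2-r). \tag{8}$$
Put $A(s)=\sup_bf_b(s)$ and $B(s)=\sup_{b>0}f_b(s)g_b(s)/b^2$. The product rule gives $Z'\le\mathcal EA^{M-1}B/\chi_d^M$. If $R^2>d$, Lemma 3(ii) and Markov's inequality give $Z(R)\ge1-\mathcal E/(R^2-d)$. For $x\ge0$ and $R^2>d$, we conclude that
$$x\Big(1-\frac{\mathcal E}{R^2-d}\Big)\le\mathcal E\int_R^{R+\Delta}\frac{A(s)^{M-1}B(s)}{\chi_d(s)^M}\,ds. \tag{9}$$

*Converse.* Take $R=r>1$, so that $x=M\Delta^2/2\le\varepsilon^2/2$. On $[r,r+\Delta]$, Lemma 3 gives $A\le e^{5/2}<13$ and $B\le13(1+\varepsilon)r/d$. Also $\chi_d(s)^M\ge e^{-\varepsilon-x}\chi_d(r)^M$ there. Either $\mathcal E\ge(r^2-d)/2\ge(\kappa^2-1)/2$, or (9) gives
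$$\mathcal E\ge\frac{\varepsilon e^{-\varepsilon-\varepsilon^2/2}}{4(1+\varepsilon)\kappa^2}\Big(\frac{\chi_d(r)}{13}\Big)^M .$$
By (4), both cases imply the lower bound. ∎

### C. Proof of Theorem 3

Let $\lambda=r-d/r=r(1-\rho)$. Then $r\ge\lambda\ge r-\sqrt d\to\infty$, $\ell=\sqrt M\lambda$, and $\kappa\le\min\{r,1+\lambda\}$. Put
$$\gamma=\sqrt{\pi(2-\rho)},\qquad \mathcal E_0=\frac{\varepsilon\,(\gamma\chi_d(r))^M}{2e\sinh(M\lambda\Delta/2)} .$$
Since $M\lambda\Delta=\varepsilon(1-\rho)$, the claim is $\mathcal E^*\sim\mathcal E_0$. All estimates below are uniform in $d$, with constants depending on $M$ and $\varepsilon$. By (4),
$$\mathcal E_0\asymp(r/\lambda)\,\kappa^{-M}e^{-nI}. \tag{10}$$

*Converse.* In (9), take $R+\Delta/2=r+1/(M\lambda)$, so that $x=\Delta/\lambda$. On the interval of integration, $s=r+O(1/\lambda)$ and $\chi_d(s)\sim\chi_d(r)e^{-\lambda(s-r)}$. We claim that
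$$A(s)\le\frac{1+o(1)}\gamma,\qquad B(s)\le\frac{1+o(1)}{\gamma r}.$$
If $|m-s|>\sqrt r$, Lemma 3 gives $f_b(s)=O(e^{-r/2})$ and $g_b(s)/b^2\le s$, so such $b$ are negligible. Otherwise $m\sim r$, and parts (iii) and (iv) give $f_b(s)\le(1+o(1))/\gamma$. In this case, (5) and part (iii) also give
$$\frac{g_b(s)}{b^2}\le\frac1{g_b(s)+(d-1)/s}=\frac1{s+(\log f_b)'(s)}\le\frac{1+o(1)}r .$$
This proves the claim. Since
$$\int_R^{R+\Delta}e^{M\lambda(s-r)}ds=\frac{2e}{M\lambda}\sinh(M\lambda\Delta/2),$$
inequality (9) becomes $1-\mathcal E/(R^2-d)\le(1+o(1))\mathcal E/\mathcal E_0$. Finally, $R^2-d\sim r\lambda$, while $\mathcal E_0=O(r/\lambda)$ by (10). Hence $\mathcal E\ge(1-o(1))\mathcal E_0$.

*Construction.* Fix $\eta>0$. Set $b^2=r^2-d=r\lambda$, $T=(M+1)\log\lambda$, and
$$\omega_1=\frac{(1+\eta)\mathcal E_0}{Mr\lambda},\qquad \omega_2=\frac{2\sqrt2\,e^{\varepsilon/2}\,Te^{-T}e^{-nI}}{\ell^2}.$$
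Both tend to zero. With probability $\omega_1$, the CJ sends the *main burst* $(bU_1,\dots,bU_M)+J^k$, whose terms are all independent. With probability $\omega_2$, it sends $J^\beta$. Otherwise it is silent.

By (3), $P_k=O(1/(r\lambda))$, so $nP_k=o(r\lambda)$. The main burst therefore contributes energy $(1+\eta+o(1))\mathcal E_0$. Also by (3), $nP_\beta\le k^2-n+3\kappa^2+\sqrt2k=O(r\lambda)$. By (10), the second signal contributes $O(Te^{-T}\kappa^M)\mathcal E_0=o(\mathcal E_0)$.

*Admissibility.* Fix $y,y'$ as in (1), and define the linear functional $\Psi[q]=e^\varepsilon q(y')-q(y)$. We need $\Psi[p]\ge0$. Both active components of $p$ are $k$-log-Lipschitz, so both have $\Psi\ge0$. Write
$$R_t=\|y_t\|,\quad R_t'=\|y_t'\|,\quad a_t=R_t'-R_t,\quad c_t=\tfrac12(R_t+R_t'),$$
and set $x=\sum_ta_tc_t-\varepsilon$ and $v=\sum_t(c_t-r)$. Then $\Psi[\phi]=-(1-e^{-x})\phi(y)$, so we may assume $x>0$. Since $|a_t|\le\Delta$,
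$$-\Psi[\phi]/\phi(y)\le x\le\Delta v\le D(\|c\|-k). \tag{11}$$
Let $\tau=\ell(\|c\|-k)$. We show that one of the active components covers this deficit.

*Case 1: $\tau\ge T$.* For large $\lambda$, we have $T\ge1$ and $\|y\|\ge\|c\|-D/2\ge\beta$. Lemma 2, (11) and $\ell D\le\varepsilon$ give
$$-\Psi[\phi]\le\frac{D\tau}\ell\,2\sqrt2\,e^{-nI}e^{-\tau+\varepsilon/2}q_\beta(y)\le\omega_2\ell D\,q_\beta(y).$$
This suffices, because $\Psi[q_\beta]\ge(e^{\ell D}-1)q_\beta(y)\ge\ell Dq_\beta(y)$.

*Case 2: $\tau<T$.* Now $0<v\le T/\lambda$, and
$$\sum_t(c_t-r)^2\le\|c\|^2-k^2=O(rT/\lambda).$$
Thus $c_t,R_t,R_t'\sim r$. Together with $\sum_ta_tc_t>M\Delta r$, this forces $\sum_ta_t\sim M\Delta$. By (11), $x=o(\lambda\Delta)=o(1)$. These estimates are uniform over the pairs in this case.

Condition the main burst on $S_k=s$, and let $s_0=1+1/(r\sqrt\lambda)$. The event $S_k>s_0$ has probability $o(1)$ by Markov's inequality. It contributes a nonnegative amount to $\Psi$, because Lemma 1 also applies to $S_k$ conditioned on this event.

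For $s\le s_0$, the conditional output density is $q^{(s)}(y)=\phi(y)\prod_tK_s(R_t)$, where
$$K_s(R)=s^{-d/2}\exp\Big(\frac{R^2(1-1/s)}2-\frac{b^2}{2s}\Big)\Omega(bR/s).$$
The function $\log K_s$ is convex, with derivative $R(1-1/s)+g_b(R/s)/s$. At $R=r$, the root in (7) is $G=\lambda$, so $g_b(r)\sim\lambda$. Lemma 3(i) then gives $(\log K_s)'(R)\sim\lambda$ whenever $R\sim r$. Moreover,
$$\chi_d(r)K_s(r)=s^{-1/2}f_{b/\sqrt s}(r/\sqrt s)\sim1/\gamma$$
by Lemma 3(iv), since $\sqrt{b^2/s+d}-r/\sqrt s=O(\lambda^{-1/2})$.

Put $K=\prod_tK_s(R_t)$ and $K'=\prod_tK_s(R_t')$. The derivative estimate gives $W=\log(K'/K)\sim M\lambda\Delta$. The tangent line to $\log K_s$ at $r$, together with $e^u\ge eu$, gives
$$\sqrt{KK'}\ge K_s(r)^Me^{v(\log K_s)'(r)}\ge(1-o(1))\frac{e\lambda v}{(\gamma\chi_d(r))^M}.$$
Consequently, uniformly in $s\le s_0$,
$$\frac{\Psi[q^{(s)}]}{\phi(y)}=e^{-x}K'-K=2e^{-x/2}\sqrt{KK'}\sinh\frac{W-x}2\ge(1-o(1))\frac{Mr\lambda}{\mathcal E_0}\,\Delta v .$$
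Multiplying by $\omega_1\Pr[S_k\le s_0]$ gives at least $(1+\eta-o(1))\Delta v$, which covers (11).

The jammer is therefore admissible for all sufficiently large $\lambda$. Since $\eta$ is arbitrary, the theorem follows. ∎

### D. Proof of Theorem 4

*Part (a).* The rounds are independent. In each, the total noise is $\sqrt S\xi$ with $S=1+Q\sum_l|h_l|^2$. Thus $w(s)\propto(s-1)^{L-1}e^{-s/Q}$ on $s>1$. Lemma 1 applies with dimension $d$ and constant $r$ if
$$\frac{2L-2}{s-1}-\frac{d-1}s+r^2-\frac2Q\ge0\qquad\text{for all }s>1.$$
Let $r_0=(\sqrt{d-1}-\sqrt{2L-2})_+$. By the Cauchy–Schwarz inequality,
$$\frac{d-1}s\le\frac{(\sqrt{2L-2}+r_0)^2}{(s-1)+1}\le\frac{2L-2}{s-1}+r_0^2,$$
so the condition holds. Each round then changes $\log p$ by at most $r\Delta=\varepsilon/M$.

*Part (b).* Write $b_t=\zeta_t\tilde b_t$, where $\zeta_t=\|(h_{l,t})_l\|$. The variable $\zeta_t$ has density proportional to $\zeta^{2L-1}e^{-\zeta^2}$. It is independent of $\tilde b_t$ and of the other rounds. For a nonnegative $\psi$ with $\psi$ and $\zeta\psi'$ bounded, integration by parts gives
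$$\mathbb E[\zeta_t\psi'(\zeta_t)]=\mathbb E[(2\zeta_t^2-2L)\psi(\zeta_t)]\ge-2L\,\mathbb E\psi(\zeta_t).$$
Apply this to $\prod_j\Lambda_{b_j}(R)$ as a function of $\zeta_t$. The boundedness conditions hold because $\Lambda_b(R)\le e^{bR-b^2/2}$ and $g_b\le b$. Let $\langle\cdot\rangle$ denote expectation with weight $\prod_j\Lambda_{b_j}(R)/Z(R)$. By (6),
$$\langle b_t^2\rangle\le R\langle g_{b_t}\rangle+2L .$$
For $0<R\le\sqrt{d-1}$, (5) gives $b^2\ge g_b^2+Rg_b$. Hence $\langle g_{b_t}^2\rangle\le2L$, and
$$(\log Z)'(R)=\sum_t\langle g_{b_t}\rangle\le M\sqrt{2L}.$$
Now use (8) with $R=\sqrt{d-1}-\Delta\ge0$. It yields $r\ge\sqrt{d-1}-\Delta/2-\sqrt{2L}$, which proves (b) since $\Delta\le1$.

*Part (c).* With probability $\omega$, the jammer follows part (a) with $L=1$ and $Q=2$ in all rounds. Otherwise it is silent. The active output density in one round is $\sqrt d$-log-Lipschitz. Its ratio to the standard Gaussian density is
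$$K(R)=\mathbb E\big[S^{-d/2}e^{R^2(1-1/S)/2}\big],\qquad S=1+2|h|^2 .$$
This is a mixture of log-convex functions, so it is log-convex. Also $(\log K)'(r)\ge r-\sqrt d$.

Condition (1) follows from $\sum_t\|\nabla_{y_t}p\|\le Mrp$. With $R_t=\|y_t\|$ and $v=\sum_t(R_t-r)$, it is enough that
$$(1-\omega)v\le\omega M(r-\sqrt d)\prod_tK(R_t).$$
This is trivial for $v\le0$. For $v>0$, the tangent line at $r$ gives $\prod_tK(R_t)\ge K(r)^Me(r-\sqrt d)v$. We may therefore take
$$\frac\omega{1-\omega}=\frac1{eM(r-\sqrt d)^2K(r)^M}.$$
The expression averaged in $K(r)$ is at least $e^{dI(\kappa)-1/2}$ when $\kappa^2\le S\le\kappa^2(1+1/d)$. This event has probability at least $c(\kappa)/d$, for some $c(\kappa)>0$. Thus
$$\mathcal E=2n\omega\le\frac{2}{e(\kappa-1)^2K(r)^M}\le(Cd)^Me^{-nI(\kappa)}.\qquad∎$$
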